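\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\M}{\mathcal{M}}

\title{A Short Proof of $(\alpha,k)$-Minimality for SMMS Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SMMS algorithm of Huang and Fu sorts $n=mt$ distinct numbers on $t$ machines in three rounds, taking $rt+1\le m$ samples from each machine. Their main theorem says that no machine receives more than $(1+2/r+t^2/n)m$ objects in the last round, so that SMMS is $(3,\,1+2/r+rt^3/n)$-minimal when $r$ is constant and $t^3\le n$. We prove the workload bound in a few lines by counting the samples inside a bucket. The proof has no error terms and no case analysis, and it gives the better bound $(1+2/r)m$. The minimality statement follows. An example shows that the constant $2$ cannot be lowered in a bound that holds for all $t$.
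\end{abstract}

\section{Introduction}

In a \textbf{computer cluster}, machines with separate memories work on one task and exchange data over a network. Programs written in \textbf{MPI} or \textbf{MapReduce} commonly proceed in rounds, and a round lasts as long as its busiest machine. The central step in analyzing such a program is therefore a bound on the largest workload.

\subsection{The Sorting Problem}

To sort $n=mt$ objects on $t$ machines, one cuts the key range into $t$ buckets and gives one bucket to each machine. Ideally every bucket holds $m$ objects. In \textbf{Sort-Map-Merge Sorting (SMMS)}, proposed by Huang and Fu \cite{HF}, each machine reports $rt+1$ evenly spaced samples of its data. The data distribution is estimated by interpolating between the samples, and the buckets are chosen to have estimated size $m$.

The main theorem of \cite{HF} bounds the true size of a bucket by $(1+2/r+t^2/n)m$ (Theorem~1 there). Its companion (Theorem~2 there) turns this into a guarantee on workload, network traffic and running time, called $(\alpha,k)$-minimality. We reprove both, for the same algorithm. The results of \cite{HF} on Terasort and skew join are not treated here.

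\subsection{The Idea of the Proof}

The proof in \cite{HF} studies the error of the interpolation. It attaches an error term to each interval between consecutive samples, considers four positions of that interval relative to the bucket, and sums the errors with allowances for rounding.

We never evaluate the interpolation. Suppose that a machine has $c$ samples in a bucket, and that its samples are $d$ ranks apart. Then it has fewer than $(c+1)d$ objects in the bucket, and it contributes at least $(c-1)d$ to the estimated size. Summing over the machines proves the theorem. The first of these two inequalities is the familiar counting step of regular sampling \cite{SS,KMSS}. Our observation is that the second is all one needs to know about the interpolation.

\subsection{Main Contributions}

We work in the setting of \cite{HF}: the keys are distinct, and $m>rt$, which is the range in which SMMS is defined. (1) We give a one-paragraph proof that every bucket holds fewer than $(1+2/r)m$ objects. This removes the term $t^2/n$, whether or not $rt$ divides $m$. (2) For constant $r$ and $t^3\le n$, we deduce $(3,k)$-minimality with a value of $k$ no larger than that of \cite{HF}. (3) We show that the factor $1+2/r$ is approached as $t$ and $m/(rt)$ grow. This last result is not needed for the first two.

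Section~\ref{sec:def} recalls the definition of minimality. Section~\ref{sec:sorting} describes SMMS and contains the proofs. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:conclusion} concludes.

\section{$(\alpha,k)$-Minimal Algorithms}\label{sec:def}

We state the definition of \cite{HF} for sorting, where the input and the output both have size $n$. Fix a machine and a round. Let $W$ be the number of objects distributed to the machine in that round (its \textbf{workload}), $V$ the number of values that it sends or receives, and $C$ its computation time. An algorithm is \textbf{$(\alpha,k)$-minimal} if it has $\alpha$ rounds and, for every machine and round,
\begin{equation}\label{eq:minimal}
W\le k\,\frac{n}{t},\qquad V\le k\,\frac{2n}{t},\qquad C=O\Big(\frac{n\log n}{t}\Big).
\end{equation}
The last condition compares the algorithm with sequential merge sort. As in \cite{HF}, an operation on keys takes constant time, and no traffic is charged for storing the sorted output.

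\section{Sorting}\label{sec:sorting}

Let $S$ be a set of $n=mt$ real numbers, called objects. Each of the machines $\M_1,\dots,\M_t$ is given $m$ of them. Fix an integer $r\ge1$ and put
\[
s=rt,\qquad d=m/s.
\]
The spacing $d$ need not be an integer. SMMS divides by the differences between consecutive samples, and these are all nonzero exactly when $m>s$. We therefore assume $m>s$; see Section~\ref{sec:discussion} for the remaining range.

\subsection{SMMS Sorting}

The algorithm of \cite{HF} has three rounds.

\begin{description}
\item[Round 1.] Each $\M_i$ sorts its objects, giving them ranks $1,\dots,m$. It sends $s+1$ \textbf{samples} to $\M_1$: the object $\lambda_{i,0}$ of rank $1$, and the object $\lambda_{i,j}$ of rank $\lceil jd\rceil$ for $1\le j\le s$.
\item[Round 2.] $\M_1$ receives the samples, computes boundaries $b_0<\dots<b_t$, and sends them to the other machines. The $h$-th \textbf{bucket} is $[b_{h-1},b_h)$. We close the last bucket on the right, so that it includes the largest object.
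\item[Round 3.] For each $h$, the objects in the $h$-th bucket are sent to $\M_h$, which merges the sorted lists that arrive.
\end{description}

\subsubsection{Computing bucket boundaries}\label{sec:boundaries}

Call $[\lambda_{i,j},\lambda_{i,j+1}]$, for $0\le j<s$, a \textbf{local interval} of $\M_i$. Spread a weight $d$ uniformly over each local interval of each machine. The total weight is $tsd=n$, and the weight that falls in an interval is the algorithm's estimate of the number of objects there.

Let $F(x)$ be the weight in $(-\infty,x]$. This function is continuous and rises from $0$ to $n$. SMMS takes $b_0=\min S$ and, for $1\le h\le t$, the least $b_h$ with $F(b_h)=hm$. Thus $b_t=\max S$, and \emph{every bucket has weight $m$}.

The function $F$ is piecewise linear with breakpoints at the samples. To find the boundaries, $\M_1$ scans the samples in sorted order, maintains the value and slope of $F$, and solves one linear equation per boundary. This is the procedure described in \cite[Section~3.1.1]{HF}.

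\subsubsection{Analysis}

\begin{theorem}\label{th:load}
In Round 3 of SMMS, every machine has workload less than $(1+2/r)m$.
\end{theorem}

\begin{proof}
Fix a bucket, and let $a_i$ be the number of objects of $\M_i$ in it. Their ranks are consecutive, say $p+1,\dots,p+a_i$. Let $c_i$ be the number of multiples $jd$ in $(p,\,p+a_i]$, so that $c_i>a_i/d-1$. For each of them the rank $\lceil jd\rceil$ also lies in $(p,\,p+a_i]$, so the sample $\lambda_{i,j}$ is in the bucket. The bucket therefore contains at least $c_i-1$ whole local intervals of $\M_i$, each carrying weight $d$. Since the bucket has weight $m$,
\[
m\;\ge\;\sum_{i=1}^t (c_i-1)\,d\;>\;\sum_{i=1}^t (a_i-2d)\;=\;\sum_{i=1}^t a_i-\frac{2m}{r}.\qedhere
\]
\end{proof}

This implies the bound $(1+2/r+t^2/n)m$ of \cite[Theorem~1]{HF}. The only other quantity that matters for minimality is the total number of samples.

\begin{theorem}\label{th:minimal}
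Let $r$ be a constant and $t^3\le n$. Then SMMS is $(3,k)$-minimal for
\[
k=\max\Big\{1+\frac2r,\ \frac{rt^3+t^2}{n}\Big\}.
\]
In particular, it is $(3,\,1+2/r+rt^3/n)$-minimal.
\end{theorem}

\begin{proof}
Consider the number of values that a machine sends and the number that it receives. Each is at most $m$ in Round~1, at most $t(s+1)$ in Round~2, and, by Theorem~\ref{th:load}, at most $(1+2/r)m$ in Round~3. The largest of these three bounds is $km$. Hence $W\le km$ and $V\le2km$, as (\ref{eq:minimal}) requires. Since $t^3\le n$, we have $k=O(1)$. So in each round a machine sorts, merges or scans $O(m)$ values, which takes $O(m\log n)$ time. The last claim holds because $t^2/n\le1$.
\end{proof}

For example, take $t=50$. With $r=2$ and $n\ge25\times10^6$, SMMS is $(3,2)$-minimal. With $r=6$ and $n\ge75\times10^6$, it is $(3,4/3)$-minimal. The values of $k$ reported in \cite{HF} for these settings are $2.01$ and $1.35$.

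\subsection{A Nearly Worst Input}

The proof of Theorem~\ref{th:load} ignores the local intervals that lie only partly in the bucket. Little is lost by this, because such an interval can place almost all of its objects inside the bucket and almost all of its weight outside.

\begin{theorem}\label{th:tight}
For all integers $r\ge1$, $t\ge3$ and $d\ge2$, there is an input with $m=rtd$ on which the workload of $\M_2$ in Round 3 is at least
\[
\Big(1+\frac2r\Big(1-\frac1t-\frac1d\Big)\Big)m.
\]
\end{theorem}

\begin{proof}
Put $u_i=r$ and $v_i=2r$ for $1\le i\le t$, except that $u_1=r+1$ and $v_t=2r-1$. Then $1\le u_i\le v_i<s$, $\sum_i u_i=s+1$ and $\sum_i v_i=2s-1$.

On $\M_i$, consider the ranks strictly between those of $\lambda_{i,u_i-1}$ and $\lambda_{i,v_i+1}$. There are at least $(v_i-u_i+2)d-2$ of them. Give these objects increasing values in $(0,1)$, distinct across all machines. Next set
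\[
\lambda_{i,u_i-1}=-(t-1)\lambda_{i,u_i},\qquad
\lambda_{i,v_i+1}=1+(t-1)(1-\lambda_{i,v_i}),
\]
and give the remaining objects distinct values farther out, consistent with their ranks.

Now $\M_i$ contributes $(u_i-1/t)d$ to $F(0)$ and $(v_i+1/t)d$ to $F(1)$. Hence $F(0)=m$ and $F(1)=2m$. As $F$ is strictly increasing near $0$ and $1$, the second bucket is $[0,1)$. The number of objects in it is at least
\[
\sum_{i=1}^t\big((v_i-u_i+2)d-2\big)=m+2td-2d-2t,
\]
which is the stated quantity because $td=m/r$.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{th:load} uses only that each local interval carries weight $d$ and that the bucket is an interval of weight at most $m$. It does not matter how the weight is spread within a local interval, or which endpoints the bucket includes.

This also settles the range $m\le s$, where some samples coincide and the densities of \cite{HF} are undefined. Let a local interval of length zero carry its weight at its single point, and for $h\ge1$ let $b_h$ be the least $x$ with $F(x)\ge hm$. The open interval $(b_{h-1},b_h)$ has weight at most $m$, so the same proof shows that it holds fewer than $(1+2/r)m$ objects. Its endpoints add at most two. For $t\ge2$ this is within the original bound $(1+2/r)m+t$, and for $t=1$ that bound is trivial. The proof of Theorem~\ref{th:minimal} then applies with the original value $k=1+2/r+rt^3/n$.

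\section{Related Work}\label{sec:related}

SMMS and $(\alpha,k)$-minimality are due to Huang and Fu \cite{HF}, who build on the minimal MapReduce algorithms of Tao, Lin and Xiao \cite{TLX}. A conference version appeared as \cite{HF2}; our numbering and comparisons refer to \cite{HF}. We know of no later proof of the SMMS bound.

Regular sampling goes back to Shi and Schaeffer \cite{SS}; see also Li et al.\ \cite{Li}. There the boundaries are evenly spaced elements of the sorted list of samples, so the number of samples per bucket is fixed in advance. Bounding the objects of each machine by its number of samples and then summing is a standard argument in that setting. A recent instance is \cite[Theorem~13]{KMSS}. We have borrowed this argument. In SMMS the number of samples per bucket is not fixed, and we control it through the weight of the bucket.

Gerbessiotis and Siniolakis \cite[Lemma~5.1]{GS} obtain the bound $(1+1/r)m+rt$ for regular oversampling, under growth conditions on $r$. They pad the input so that all local intervals have equal size, and bound the rank of each boundary from both sides. Their bound depends on their choice of boundaries, and Theorem~\ref{th:tight} shows that it fails for SMMS.

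Two other analyses have the same constant as Theorem~\ref{th:load}. Tiskin \cite{Tiskin} proves the bound $3m$ for a form of regular sampling with $r=1$, by classifying local intervals as inside, outside or on the boundary of a bucket. Y{\i}ld{\i}z, B\"uy\"uktan{\i}r and Emekci \cite[Theorem~1]{YBE} merge equi-depth histograms by placing the weight of each local interval at its left end. Their error bound is $2m/r$ in our notation, and comes from accounting for the intervals cut by each of the two boundaries. Both arguments take local intervals of equal size and concern other boundary rules. The proof given here needs neither a classification of the local intervals nor padding. Rounding costs nothing in it, because a run of ranks that contains the real number $jd$ also contains $\lceil jd\rceil$.

\section{Conclusion}\label{sec:conclusion}

The workload guarantee of SMMS follows from one count: many objects in a bucket force many samples, and many samples force a large weight. For distinct keys and $m>rt$, this gives the bound $(1+2/r)m$, which is asymptotically attained. For constant $r$ and $t^3\le n$, it also gives the $(3,k)$-minimality theorem of Huang and Fu.

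\begin{thebibliography}{9}

\bibitem{GS}
A.~V. Gerbessiotis and C.~J. Siniolakis.
BSP sorting: An experimental study.
arXiv:1408.6729, 2014.

\bibitem{HF}
S.~Huang and A.~W.-C. Fu.
$(\alpha,k)$-minimal sorting and skew join in MPI and MapReduce.
arXiv:1403.5381, 2014.

\bibitem{HF2}
S.~Huang and A.~W.-C. Fu.
$k$-Balanced sorting and skew join in MPI and MapReduce.
In \emph{IEEE International Conference on Big Data}, 2014.

\bibitem{KMSS}
F.~Kurpicz, P.~Mehnert, P.~Sanders, and M.~Schimek.
Scalable distributed string sorting.
arXiv:2404.16517, 2024.

\bibitem{Li}
X.~Li, P.~Lu, J.~Schaeffer, J.~Shillington, P.~S. Wong, and H.~Shi.
On the versatility of parallel sorting by regular sampling.
\emph{Parallel Computing}, 19(10):1079--1103, 1993.

\bibitem{SS}
H.~Shi and J.~Schaeffer.
Parallel sorting by regular sampling.
\emph{Journal of Parallel and Distributed Computing}, 14(4):361--372, 1992.

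\bibitem{TLX}
Y.~Tao, W.~Lin, and X.~Xiao.
Minimal MapReduce algorithms.
In \emph{SIGMOD}, 2013.

\bibitem{Tiskin}
A.~Tiskin.
The bulk-synchronous parallel random access machine.
\emph{Theoretical Computer Science}, 196:109--130, 1998.

\bibitem{YBE}
B.~Y{\i}ld{\i}z, T.~B\"uy\"uktan{\i}r, and F.~Emekci.
Equi-depth histogram construction for big data with quality guarantees.
arXiv:1606.05633, 2016.

\end{thebibliography}

\end{document}
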